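# Nonconvex Separation via Algebraic Assumption B beyond All Vector Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract:** [**Purposes**] For convex sets, separation theorems stated with algebraic interiors follow from topological ones. This paper decides whether the same holds for nonconvex separation by free disposal sets under Assumption B. [**Methods**] Gerstewitz functionals are built as max–min combinations of linear functionals defined only on small subspaces. [**Findings**] Every real linear space of uncountable dimension contains a vector closed lattice cone that is dense in every vector topology, yet is the intersection of a sequence of free disposal sets satisfying Assumption B via relative algebraic interior. It also contains a vector closed lattice cone with no such free disposal set. For a family of vector lattices containing both examples, exact criteria are given for algebraic and for topological separation. If free disposal is not required, algebraic separation holds in every real linear space under a closedness hypothesis. [**Conclusions**] For vector closed pointed generating convex cones, algebraic separation by free disposal sets can always be replaced by topological separation if and only if the dimension is at most countable.

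**Keywords:** nonconvex separation theorems; Assumption B; relative algebraic interior; vector closure; nonlinear scalarization; vector optimization

Scalarization is a main tool for describing the solutions of a vector optimization problem, and it rests on separation theorems. Gerth and Weidner[1] showed that the Gerstewitz functional separates sets which no hyperplane separates. Flores-Bazán and Hernández[2] isolated the hypothesis needed for this, Assumption B, which requires neither a cone nor a convex set.

A parallel theory uses no topology. Adán and Novo[3] studied weak efficiency through the relative algebraic interior and the vector closure. Gutiérrez et al.[4] and Weidner[5] developed the Gerstewitz functional in real linear spaces. To treat ordering cones with empty interiors, Zhao, Zhu and Wang[6] formulated Assumption B via four generalized interiors. Their version via relative algebraic interior applies to nonconvex sets in an arbitrary real linear space.

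For convex sets the algebraic theory is a special case of the topological one, obtained from the finest locally convex topology[7-9]. That topology is not enough for nonconvex separation: the positive cone of $L^0[0,1]$ has no nonzero positive linear functional, although it is closed for convergence in measure. This leads to the following question. *If an ordering cone can be treated by the algebraic Assumption B, can it be treated by a topological version in some vector topology, locally convex or not?*

There is evidence for a positive answer. For closed generating cones in Banach spaces the two approaches coincide (Remark 4). Balcar and Hušek[10] proved a related reduction: a complete Boolean algebra with a nonconstant sequentially continuous real function carries a nonzero Maharam submeasure. Vector closed cones with bad topological behaviour are known[11-12], but to our knowledge none has been shown to answer the question.

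In this paper we show that the answer is negative in every space of uncountable dimension, even for lattice cones (Theorem 4). The reason is that a functional continuous on lines only detects decompositions of a vector into two parts, whereas a vector topology detects decompositions into any finite number of parts. This gives necessary conditions for arbitrary cones, and we prove that they are also sufficient for a family of vector lattices (Theorems 2 and 3). The cones are constructed for this purpose, and we do not obtain an exact criterion for all cones. We also treat separation without free disposal and derive scalarization results. The counting argument in Theorem 4 is of the kind used by Kakutani and Klee[13]; the main new step is the construction of the separating functionals.

## 1 Preliminaries

Let $Y\neq\{0\}$ be a real linear space. Dimension always means Hamel dimension. The relative algebraic interior and the vector closure of $A\subset Y$ are

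$$\mathrm{icr}A=\{y\in A\mid \forall y'\in \mathrm{aff}A-y,\ \exists\delta'>0,\ \forall\delta\in[0,\delta'],\ y+\delta y'\in A\},$$

$$\mathrm{vcl}A=\{y\in Y\mid \exists y'\in Y,\ \forall\delta'>0,\ \exists\delta\in[0,\delta'],\ y+\delta y'\in A\}.$$

The set $A$ is vector closed if $\mathrm{vcl}A=A$.

For a convex cone $K\ni0$ we write $y\leqslant z$ if $z-y\in K$. The cone is pointed if $K\cap(-K)=\{0\}$, generating if $K-K=Y$, and a lattice cone if $\leqslant$ is a lattice order. Lattice cones are pointed and generating. A nonempty set $S$ is a free disposal set if $S+K=S$. A functional $\varphi:Y\to[-\infty,+\infty]$ is monotone if $y\leqslant z$ implies $\varphi(y)\leqslant\varphi(z)$.

For $0\neq q\in Y$ and $\varnothing\neq S\neq Y$, the Gerstewitz functional is

$$\varphi_{q,S}(y)=\inf\{t\in\mathbf R\mid y\in tq-S\}.$$

We group the versions of Assumption B in [2,6] as follows. Each of them requires $\varnothing\neq S\neq Y$, and when $q$ is not specified we mean that some $q\neq0$ works.

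(i) The *algebraic Assumption B* is $\mathrm{vcl}S+\mathbf R_{++}q\subset\mathrm{icr}S$.

(ii) The *topological versions* require $\mathrm{cl}S+\mathbf R_{++}q$ to lie in the interior, the relative interior, the quasi interior or the quasi relative interior of $S$. In the last two cases $S$ is convex and $Y$ is separated and locally convex.

By Theorem 2 of [6], the algebraic Assumption B implies that for all $\lambda\in\mathbf R$,

$$\{\varphi_{q,S}<\lambda\}=\lambda q-\mathrm{icr}S,\qquad \{\varphi_{q,S}\leqslant\lambda\}=\lambda q-\mathrm{vcl}S.\tag{1}$$

A set is *finitely closed* if it meets each finite-dimensional subspace in a closed set. These are the closed sets of the finite topology, whose closure operator is denoted by $\mathrm{fcl}$. A functional is *finitely continuous* if it is continuous on each finite-dimensional subspace. Sets closed in a vector topology are finitely closed, and finitely closed sets are vector closed. A vector closed convex set is finitely closed, since in finite dimensions each closure point of a convex set can be reached along a segment from the relative interior.

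**Lemma 1** The following facts are known.

(i) The finite topology is perfectly normal. Indeed, it is the topology of the CW complex formed by the integer unit cubes for a Hamel basis, and CW complexes are perfectly normal[14].

(ii) If $\dim Y\leqslant\aleph_0$, then the finite topology is a locally convex vector topology[13].

(iii) (Michael[15]) Let $u\leqslant v$ be real functions on a perfectly normal space, with $u$ upper and $v$ lower semicontinuous. Then there is a continuous $h$ such that $u\leqslant h\leqslant v$, and $u<h<v$ wherever $u<v$.

(iv) (Dickson[16]) Every subset $W$ of $\mathbf N^k$ has a finite subset $W_0$ such that each element of $W$ is coordinatewise at least some element of $W_0$.

**Lemma 2** (i) Let $\varphi:Y\to[-\infty,+\infty]$ be finitely continuous, take a negative and a nonnegative value, and satisfy $\varphi(y+tq)=\varphi(y)+t$ for all $y$ and $t$. Then $S=\{y\mid\varphi(-y)\leqslant0\}$ is finitely closed and satisfies the algebraic Assumption B, and $\varphi_{q,S}=\varphi$. If $\varphi$ is monotone, then $S$ is a free disposal set.

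(ii) Let $K$ be generating, and let a free disposal set $S$ satisfy the algebraic Assumption B. Then $\varphi_{q,S}$ is monotone, nonconstant and continuous on every line.

**Proof** (i) By continuity on a segment, $\varphi$ has a zero. Hence it takes every real value, and $\varnothing\neq S\neq Y$. The set $\{y\mid\varphi(-y)<0\}$ is finitely open, so it lies in $\mathrm{icr}S$. It contains $S+\mathbf R_{++}q$, and $\mathrm{vcl}S=S$. Moreover, $y\in tq-S$ if and only if $\varphi(y)\leqslant t$. The last assertion is immediate.

(ii) Write $\varphi=\varphi_{q,S}$. Monotonicity follows from $S+K=S$, which also gives $\mathrm{aff}S=Y$. Fix $y,z\in Y$ and apply (1). If $\varphi(y)<\lambda$, then $\lambda q-y\in\mathrm{icr}S$, so $\varphi(y+tz)\leqslant\lambda$ for small $|t|$. If $\varphi(y)>\lambda$, then $\lambda q-y\notin\mathrm{vcl}S$, so $\lambda q-y-tz\notin S$ and $\varphi(y+tz)\geqslant\lambda$ for small $|t|$. Thus $\varphi$ is continuous on lines.

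Finally, $\varphi\leqslant0$ on $-S$ and $\varphi\geqslant0$ outside $-S$. A constant $\varphi$ would therefore be zero, contrary to $\varphi(y+q)=\varphi(y)+1$. □

**Lemma 3** Let $K$ be dense in some vector topology. Then, for that topology, no free disposal set satisfies a topological version of Assumption B, and every lower semicontinuous monotone functional is constant.

**Proof** A free disposal set $S$ is dense, so each topological version would give $Y=\mathrm{cl}S+q\subset S$. A nonempty sublevel set of a lower semicontinuous monotone functional is closed and contains a translate of $-K$, so it equals $Y$. □

## 2 Separation theorems via the finite topology

We first drop the requirement of free disposal. Separation is then possible for any nonempty domination set $I$ such that

$$\mathrm{fcl}I+\mathbf R_{++}q\subset I.\tag{2}$$

**Theorem 1** Let $0\neq q\in Y$, let $I\neq\varnothing$ satisfy (2), and let $\varnothing\neq A\subset Y$. The following are equivalent:

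(i) $\mathrm{fcl}(A+\mathbf R_+q)\cap(-I)=\varnothing$;

(ii) there is a finitely closed set $S$ satisfying the algebraic Assumption B with direction $q$ such that $\varphi_{q,S}$ is finitely continuous, negative on $-I$ and nonnegative on $A$.

**Proof** Under (ii), the set $\{\varphi_{q,S}\geqslant0\}$ is finitely closed, contains $A+\mathbf R_+q$ and misses $-I$. This gives (i).

Conversely, assume (i). Put $A_1=\mathrm{fcl}(A+\mathbf R_+q)$, $A_2=-\mathrm{fcl}I$ and

$$u(y)=\sup\{t\mid y-tq\in A_1\},\qquad v(y)=\inf\{t\mid y-tq\in A_2\}.$$

We have $A_1+\mathbf R_+q\subset A_1$ and $A_2-\mathbf R_{++}q\subset-I\subset A_2$. Hence $\{u\geqslant t\}=tq+A_1$ and $\{v\leqslant t\}=tq+A_2$ for real $t$. So $u$ is upper and $v$ is lower semicontinuous in the finite topology. If $v(y)<t<u(y)$, then $y-tq\in A_1\cap(-I)$, which is impossible. Thus $u\leqslant v$.

Write $Y=Z\oplus\mathbf Rq$. Apply Lemma 1(i) and (iii) to $\arctan u$ and $\arctan v$ on $Z$, obtaining a function $h$. Put $\varphi(z+tq)=\tan h(z)+t$, where $\tan(\pm\pi/2)=\pm\infty$. Then $\varphi$ is finitely continuous and $u\leqslant\varphi\leqslant v$ on $Y$, with strict inequalities wherever $u<v$.

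On $A$ we have $\varphi\geqslant u\geqslant0$. On $-I$ we have $u<0$ and $v\leqslant0$, so $\varphi<0$. Lemma 2(i) now gives (ii). □

**Remark 1** Condition (2) holds for $I=K\setminus\{0\}$ if $K$ is a vector closed pointed convex cone and $0\neq q\in K$. It also holds for each of the four topological interiors of a set satisfying the corresponding version of Assumption B. However, the functional in Theorem 1 need not be monotone, and Theorem 4(ii) will show that monotonicity cannot always be arranged.

## 3 Separation theorems via free disposal sets

Let $\Gamma$ be an infinite set. A *weight* is a function $c$ from the nonempty finite subsets of $\Gamma$ to $\mathbf R_+$. It has *bounded size* if, for some $r\in\mathbf N^+$, it vanishes on all sets with more than $r$ elements.

We say that $c$ satisfies the *two-part condition* if there is a real function $w$ on the nonempty finite subsets of $\Gamma$ such that

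$$c(H\cup H')\leqslant\max\{w(H),w(H')\}\quad\text{whenever }H\cap H'=\varnothing.\tag{3}$$

It satisfies the *pointwise condition* if there is $w:\Gamma\to\mathbf R$ such that $c(T)\leqslant\max_{\alpha\in T}w(\alpha)$ for all $T$.

**Lemma 4** Let $K$ be a convex cone. Let $g\in K$ and $k_\alpha\in K$ ($\alpha\in\Gamma$) satisfy $c(T)g\leqslant\sum_{\alpha\in T}k_\alpha$ for all $T$.

(i) If $\varphi(y)<\varphi(y+g)$ for some $y$ and some monotone $\varphi$ that is continuous on lines, then $c$ satisfies the two-part condition.

(ii) If $c$ has bounded size and $-g\notin\mathrm{cl}K$ in some vector topology, then $c$ satisfies the pointwise condition.

**Proof** (i) Take a real $\lambda$ with $\varphi(y)<\lambda<\varphi(y+g)$, and put $k_H=\sum_{\alpha\in H}k_\alpha$. Choose $w(H)>0$ such that

$$\varphi(y+tk_H)<\lambda<\varphi(y+g-tk_H)\quad\text{for }0\leqslant t\leqslant1/w(H).$$

If (3) fails for $H,H'$, put $t=1/c(H\cup H')$. Then $y+g-tk_{H'}\leqslant y+tk_H$, which contradicts monotonicity.

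(ii) Let $r$ bound the size of $c$. Choose a balanced neighborhood $V$ of zero such that $-g+V+\cdots+V$, with $r$ copies of $V$, misses $K$. Choose $w(\alpha)>0$ with $k_\alpha\in w(\alpha)V$. If $c(T)>\max_{\alpha\in T}w(\alpha)$, then $|T|\leqslant r$ and $k_\alpha/c(T)\in V$ for $\alpha\in T$. But $-g+\sum_{\alpha\in T}k_\alpha/c(T)\in K$, a contradiction. □

Next we construct vector lattices in which these are the only obstructions. Put $m_j=2^{j!}$ and $M=\{m_j\mid j\in\mathbf N^+\}$. For finite $F\subset\Gamma$, let

$$P_F=\Big\{\xi\in M^F\ \Big|\ \max_{\alpha\in T}\xi_\alpha\geqslant c(T)\text{ for all nonempty }T\subset F\Big\}.$$

Raising coordinates preserves membership in $P_F$. For $F\subset G$, restriction maps $P_G$ onto $P_F$, since the new coordinates can be given large values.

Let $\mathcal A_F$ be the countable algebra of subsets of $M^F$ generated by the sets $\{\xi_\alpha=m\}$ and $\{\xi_\alpha<\xi_\beta\}$, where $\alpha,\beta\in F$ and $m\in M$. Let $L_F$ be the linear span of the restrictions to $P_F$ of the functions $1_Ap$, where $A\in\mathcal A_F$ and $p$ is a real polynomial.

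For $F\subset G$ we identify $y\in L_F$ with the function $\xi\mapsto y(\xi|_F)$ in $L_G$. Since restriction is onto, this identification is injective, preserves pointwise operations, and preserves the pointwise order in both directions. Define

$$L(c)=\bigcup_FL_F,\qquad K(c)=\bigcup_F\{y\in L_F\mid y\geqslant0\text{ on }P_F\}.$$

Let $e$ be the constant function $1$, and let $\pi_\alpha$ be the function $\xi\mapsto\xi_\alpha$.

**Lemma 5** The space $L(c)$ has dimension $|\Gamma|$, and $K(c)$ is a vector closed lattice cone. For each $g\in K(c)$, the products $k_\alpha=g\pi_\alpha$ satisfy the hypothesis of Lemma 4.

**Proof** We first show by induction on $|F|$ that $\{\xi\in M^F\mid p(\xi)>0\}\in\mathcal A_F$ for every polynomial $p$. This is clear for constant $p$, so let $p$ have degree $d\geqslant1$.

Fix an enumeration $\alpha_1,\dots,\alpha_k$ of $F$, and consider the region $N<\xi_{\alpha_1}<\dots<\xi_{\alpha_k}$. Order the monomials of $p$ lexicographically, with $\xi_{\alpha_k}$ most significant. Compare a nonleading monomial with the leading one, and let $i$ be the largest index at which their exponents differ. If $\xi_{\alpha_i}=m_j$, then their ratio is at most

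$$m_{j-1}^d/m_j=m_j^{d/j-1}.$$

This tends to zero as $j\to\infty$. Hence $p$ has constant sign on the region when $N$ is large.

Take one $N$ that works for all enumerations. The rest of $M^F$ is covered by finitely many sets $\{\xi_\alpha=m\}$ with $m\leqslant N$ and $\{\xi_\alpha=\xi_\beta\}$ with $\alpha\neq\beta$. On each of these, $p$ agrees with a polynomial in fewer variables. All these sets and regions belong to $\mathcal A_F$, so the induction is complete.

Each $y\in L_F$ is the restriction of a function that is polynomial on each piece of a finite partition from $\mathcal A_F$. Hence $\max\{y,0\}\in L_F$, and $K(c)$ is a lattice cone. Every finite-dimensional subspace lies in some $L_F$, where $K(c)$ is defined by nonstrict linear inequalities. So $K(c)$ is finitely closed.

Each $L_F$ has at most countable dimension. The $\pi_\alpha$ are linearly independent, because coordinates can be raised one at a time. Thus $\dim L(c)=|\Gamma|$. Finally, $L(c)$ is closed under products and $\sum_{\alpha\in T}\pi_\alpha\geqslant c(T)e$. Multiplication by $g$ gives the last assertion. □

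**Theorem 2** Let $c$ be a weight, $Y=L(c)$ and $K=K(c)$. The following are equivalent:

(i) some free disposal set satisfies the algebraic Assumption B;

(ii) some nonconstant monotone functional is continuous on every line;

(iii) $c$ satisfies the two-part condition;

(iv) $K$ is the intersection of a decreasing sequence of free disposal cones $S_n$, not necessarily convex, that satisfy the algebraic Assumption B with $q=e$.

In (iv) the functionals $\varphi_{e,S_n}$ can be chosen real-valued and finitely continuous, and increasing pointwise to $\varphi_{e,K}$.

**Proof** Clearly (iv) implies (i), and (i) implies (ii) by Lemma 2(ii). Under (ii), take $y,z$ with $\varphi(y)<\varphi(z)$ and put $g=\max\{z-y,0\}$. Then $\varphi(y)<\varphi(y+g)$, so Lemmas 4(i) and 5 give (iii). It remains to derive (iv) and the last assertion from (3).

*Step 1: definition of the functionals.* Fix $n\in\mathbf N^+$. An *$n$-box* is a triple $(G,a,b)$, where $G\subset\Gamma$ is finite, $a\in M^G$, $b\in P_G$, $a\leqslant b$, and

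$$a_\alpha\leqslant m_n\quad(\alpha\in G),\qquad w(H)\leqslant\max\Big\{m_n,\ \max_{\beta\in H}b_\beta\Big\}\quad(\varnothing\neq H\subset G).\tag{4}$$

Its point set $B(G,a,b)=\{\xi\in P_G\mid a\leqslant\xi\leqslant b\}$ is finite and contains $b$.

An $n$-box extends to any finite $G'\supset G$. At each new index put $a_\alpha=m_1$, and take $b_\alpha\in M$ larger than $c(H)$ and $w(H)$ for all nonempty $H\subset G'$. The points of the extended box restrict to points of the original one. Starting from $G=\varnothing$, we see that $n$-boxes exist on every finite set.

For $y\in L_F$ define

$$\varphi_n(y)=\sup\Big\{\min_{\xi\in B(G,a,b)}y(\xi|_F)\ \Big|\ (G,a,b)\text{ is an }n\text{-box and }G\supset F\Big\}.$$

Extending a box does not decrease the minimum. So the supremum is unchanged when $F$ is enlarged, and $\varphi_n$ is well defined on $Y$.

*Step 2: the restrictions of boxes.* Fix $F$, and let $N$ be the largest of $m_n$ and the numbers $w(H)$ with $\varnothing\neq H\subset F$. Let $\mathcal R$ consist of $P_F$ and all intersections of sets of the form

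$$\Big\{\xi\in P_F\ \Big|\ \max_{\alpha\in H}\xi_\alpha\geqslant t\Big\},\qquad\varnothing\neq H\subset F,\quad t\leqslant N.\tag{5}$$

Only finitely many elements of $M$ lie below $N$, so $\mathcal R$ is finite. We claim that for every $n$-box with $G\supset F$ there is $R\in\mathcal R$ such that

$$B(G,a,b)|_F=\{\xi\in R\mid\xi\leqslant b|_F\}.\tag{6}$$

Let $\xi\in P_F$ with $\xi\leqslant b|_F$. Let $\hat\xi$ agree with $\xi$ on $F$ and with $b$ on $G\setminus F$. Since raising coordinates preserves $P_G$, the point $\xi$ belongs to the left side of (6) if and only if $\xi\geqslant a|_F$ and $\hat\xi\in P_G$. By (4), the inequalities $\xi_\alpha\geqslant a_\alpha$ have the form (5).

Now consider the constraint on $\hat\xi$ given by a nonempty $T\subset G$. Put $H=T\cap F$ and $H'=T\setminus F$. The constraint holds automatically if $H'=\varnothing$, if $H=\varnothing$, or if $\max_{\beta\in H'}b_\beta\geqslant c(T)$. In the remaining case it reads $\max_{\alpha\in H}\xi_\alpha\geqslant c(T)$, and (3) and (4) give

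$$c(T)\leqslant\max\Big\{w(H),\ m_n,\ \max_{\beta\in H'}b_\beta\Big\}.$$

The last entry is smaller than $c(T)$. Hence $c(T)\leqslant N$, and this constraint also has the form (5). This proves (6).

*Step 3: a finite formula.* For each $R\in\mathcal R$, apply Lemma 1(iv) to the vectors $b|_F$ of the $n$-boxes that satisfy (6) with this $R$. We obtain finitely many restrictions $B_1,\dots,B_s$ of $n$-boxes to $F$ such that every such restriction contains one of them. Consequently,

$$\varphi_n(y)=\max_{1\leqslant i\leqslant s}\ \min_{\xi\in B_i}y(\xi)\qquad\text{for all }y\in L_F.$$

Each $B_i$ is finite and nonempty. Thus $\varphi_n$ is real-valued, finitely continuous, monotone and positively homogeneous, and $\varphi_n(y+te)=\varphi_n(y)+t$. By Lemma 2(i), $S_n=\{y\mid\varphi_n(-y)\leqslant0\}$ is a free disposal cone satisfying the algebraic Assumption B, and $\varphi_{e,S_n}=\varphi_n$.

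*Step 4: the limit.* Every $n$-box is an $(n+1)$-box. Hence $\varphi_n(y)\leqslant\varphi_{n+1}(y)\leqslant\sup_{P_F}y$ for $y\in L_F$. Given $\xi\in P_F$, the triple $(F,\xi,\xi)$ is an $n$-box for all large $n$, and then $\varphi_n(y)\geqslant y(\xi)$. Therefore

$$\lim_{n\to\infty}\varphi_n(y)=\sup_{P_F}y=\varphi_{e,K}(y).$$

It follows that the sets $S_n$ decrease and that their intersection is $K$. □

## 4 Separation theorems via vector topologies

In this section we give the topological counterpart of Theorem 2 and compare the two criteria.

**Theorem 3** Let $c$ be a weight of bounded size, $Y=L(c)$ and $K=K(c)$. The following are equivalent:

(i) in some vector topology, some free disposal set satisfies a topological version of Assumption B;

(ii) in some vector topology, $K$ is not dense;

(iii) $c$ satisfies the pointwise condition;

(iv) some nonzero linear functional is nonnegative on $K$.

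**Proof** By Lemma 3, (i) implies (ii). Under (ii), $\mathrm{cl}K$ is a convex cone different from $Y=K-K$, so $-g\notin\mathrm{cl}K$ for some $g\in K$. Lemmas 4(ii) and 5 give (iii).

Under (iii), choose $\xi_\alpha\in M$ with $\xi_\alpha\geqslant w(\alpha)$ for every $\alpha\in\Gamma$. Then $\xi|_F\in P_F$ for all $F$, so evaluation at $\xi$ gives (iv).

Finally, if $\ell$ is as in (iv), then $\{\ell\geqslant0\}$ is a free disposal set. It satisfies every version of Assumption B in the finest locally convex topology, which gives (i). □

We can now prove the main result.

**Theorem 4** Let $Y$ be a real linear space of uncountable dimension.

(i) There are a vector closed lattice cone $K\subset Y$ and $0\neq e\in K$ with the following two properties.

- The cone $K$ is dense in every vector topology on $Y$. Hence no free disposal set satisfies a topological version of Assumption B in any vector topology.
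- The cone $K$ is the intersection of a decreasing sequence of free disposal cones $S_n$ satisfying the algebraic Assumption B with $q=e$. The functionals $\varphi_{e,S_n}$ are real-valued, monotone and finitely continuous, and they increase pointwise to $\varphi_{e,K}$.

(ii) There is a vector closed lattice cone in $Y$ for which every monotone functional that is continuous on lines is constant. For this cone, no free disposal set satisfies the algebraic Assumption B.

**Proof** Take a set $\Gamma$ with $|\Gamma|=\dim Y$. Choose $\Gamma_0\subset\Gamma$ of cardinality $\aleph_1$, and identify it with a subset of $[0,1]$. For distinct $\alpha,\beta\in\Gamma$, put $\rho(\alpha,\beta)=1/|\alpha-\beta|$ if both lie in $\Gamma_0$, and $\rho(\alpha,\beta)=0$ otherwise. For $r=2,3$ define

$$c_r(T)=\begin{cases}\min\{\rho(\alpha,\beta)\mid\alpha,\beta\in T,\ \alpha\neq\beta\},&|T|=r,\\0,&|T|\neq r.\end{cases}$$

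Any function $w:\Gamma\to\mathbf R$ is bounded above by some $N$ on an infinite subset of $\Gamma_0$. That subset has an accumulation point in $[0,1]$, so it contains an $r$-element set $T$ with $c_r(T)>N$. Hence neither weight satisfies the pointwise condition. The same argument, applied to singletons $H,H'$, shows that $c_2$ fails the two-part condition.

On the other hand, if a three-element set is split into two nonempty parts, then one part is a pair. So $c_3$ satisfies (3) with $w(\{\alpha,\beta\})=\rho(\alpha,\beta)$ on pairs and $w=0$ on all other sets.

By Lemma 5, both $L(c_2)$ and $L(c_3)$ are linearly isomorphic to $Y$. Theorems 2 and 3 show that $K(c_3)$ has the properties in (i). Theorem 2 shows that $K(c_2)$ has those in (ii). □

**Corollary 1** The following are equivalent:

(i) $\dim Y\leqslant\aleph_0$;

(ii) every vector closed pointed generating convex cone in $Y$ has a free disposal set satisfying the algebraic Assumption B;

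(iii) whenever such a cone has a free disposal set satisfying the algebraic Assumption B, it has one satisfying a topological version in some vector topology.

**Proof** Assume (i), and let $K$ be such a cone. By Lemma 1(ii), $K$ is closed in a locally convex topology, and $K\neq Y$. The Hahn–Banach theorem gives a nonzero linear functional $\ell$ that is nonnegative on $K$. The half-space $\{\ell\geqslant0\}$ proves (ii) and (iii). If (i) fails, then both (ii) and (iii) fail by Theorem 4. □

**Remark 2** The cone in Theorem 4(i) has empty relative algebraic interior. Otherwise it would be a dense convex set with an interior point in the finest locally convex topology, and so would equal $Y$.

The sets $E_n=e+S_n$ also satisfy the algebraic Assumption B, and they belong to the classes discussed in [6]. They are improvement sets, since $E_n+K=E_n$ and $0\notin E_n$. They are star-shaped about $e$. They are co-radiant, since $\lambda(e+y)=e+(\lambda y+(\lambda-1)e)\in E_n$ for $y\in S_n$ and $\lambda>1$.

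**Remark 3** If the lattice property is not required, then a cone that is dense in every vector topology can even have an explicit finitely continuous Gerstewitz functional that is strongly monotone. This means that $\varphi(y+k)>\varphi(y)$ for all $y$ and all $k\in K\setminus\{0\}$.

**Example 1** Let $\Gamma$, $\rho$ and $c_3$ be as in the proof of Theorem 4. Let $\Lambda$ be the set of finite sequences in $\Gamma$, including the empty sequence $o$, and write $s\alpha$ for $s$ followed by $\alpha$. Let $Y$ be the space of finitely supported real functions on $\Lambda$, with unit vectors $e_s$. Then $\dim Y=|\Gamma|$.

Let $\mu(a,b)$ be the median of $a$, $b$ and $0$. Put $\Phi_s(y)=0$ if $y$ vanishes at $s$ and at all extensions of $s$. Define the finitely many other values, from longer sequences to shorter ones, by

$$\Phi_s(y)=y_s+\sum_{\{\alpha,\beta\}}\rho(\alpha,\beta)\,\mu\big(\Phi_{s\alpha}(y),\Phi_{s\beta}(y)\big).\tag{7}$$

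The sum runs over the two-element subsets of $\Gamma$. It is finite because $\mu$ vanishes when either argument does. Each $\Phi_s$ is finitely continuous and positively homogeneous. Formula (7) holds for all $s$, so the family $(\Phi_s(y))_s$ determines $y$. Therefore

$$K=\{k\in Y\mid\Phi_s(y+k)\geqslant\Phi_s(y)\text{ for all }y\in Y,\ s\in\Lambda\}$$

is a vector closed pointed convex cone. It contains every $e_s$, since $\mu$ is nondecreasing.

Among three nonzero numbers, two have the same sign. Hence the continuous piecewise linear function

$$t\mapsto\sum_{1\leqslant i<j\leqslant3}\mu(a_i+t,a_j+t)$$

has slope at least $1$. For $|T|=3$, adding $\sum_{\alpha\in T}e_{s\alpha}$ to $y$ therefore raises the sum in (7) by at least $c_3(T)$. It follows that

$$\sum_{\alpha\in T}e_{s\alpha}-c_3(T)e_s\in K.$$

Since $c_3$ fails the pointwise condition, Lemma 4(ii) gives $-e_s\in\mathrm{cl}K$ for every $s$ and every vector topology. So $K$ is dense in every vector topology.

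Nevertheless, $\varphi=\sum_s\Phi_s$ is real-valued, finitely continuous and strongly monotone, and $\varphi(y+te_o)=\varphi(y)+t$. By Lemma 2(i), it is the Gerstewitz functional of the free disposal set $S=\{y\mid\varphi(-y)\leqslant0\}$. By strong monotonicity, $S$ satisfies the algebraic Assumption B for every $q\in K\setminus\{0\}$.

**Remark 4** Nothing of this kind occurs for a closed generating cone $K$ in a Banach space, by a standard automatic continuity argument. The Krein–Šmulian theorem[17] gives $\gamma>0$ such that each $z$ satisfies $\pm z\leqslant u$ for some $u\in K$ with $\|u\|\leqslant\gamma\|z\|$.

Suppose $\|y_j-y\|\leqslant4^{-j}$. Choose such vectors $u_j$ for $y_j-y$ and put $u=\sum_j2^ju_j$. Then $\pm(y_j-y)\leqslant2^{-j}u$. For a free disposal set $S$, the relation $y_j\in S$ gives $y+2^{-j}u\in S$, while $y_j\notin S$ gives $y-2^{-j}u\notin S$. Hence $\mathrm{vcl}S=\mathrm{cl}S$ and $\mathrm{icr}S=\mathrm{int}S$.

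## 5 Applications in vector optimization

Let $D$ be a nonempty set and $f:D\to Y$. We consider the problem

$$(\mathrm{VOP})\qquad\min f(x),\quad\text{s.t. }x\in D.$$

**Definition 1** Given $I\subset Y$, a point $\bar x\in D$ is an $I$-solution of (VOP) if $f(D)\cap(f(\bar x)-I)=\varnothing$. For $I=K\setminus\{0\}$ it is called an efficient solution.

As in [6], we write $\bar x\in\mathrm{Amin}(\varphi_{q,S,f(\bar x)}\circ f,\varepsilon)$ if

$$\varphi_{q,S}(f(x)-f(\bar x))\geqslant\varphi_{q,S}(0)-\varepsilon\quad\text{for all }x\in D.$$

**Theorem 5** Let $I$ satisfy (2), with $0\neq q\in\mathrm{fcl}I$. Let $C$ be a convex cone such that $q\in C$, $I+C\subset I$, and $f(D)+C$ is finitely closed. Then $\bar x\in D$ is an $I$-solution if and only if there is a set $S$ satisfying the algebraic Assumption B with direction $q$ such that $q\in S$, $I\subset\mathrm{icr}S$, $0\notin\mathrm{icr}S$, and

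$$\bar x\in\mathrm{Amin}(\varphi_{q,S,f(\bar x)}\circ f,\varepsilon),\qquad\varepsilon=\inf\{t\in\mathbf R_+\mid tq\in S\}.\tag{8}$$

**Proof** Put $A=f(D)-f(\bar x)$. If $S$ satisfies the algebraic Assumption B with $q\in S$ and $0\notin\mathrm{icr}S$, then (1) gives $\varphi_{q,S}(0)=\varepsilon$. As in Theorem 5 of [6], condition (8) then means $A\cap(-\mathrm{icr}S)=\varnothing$. This proves sufficiency.

Conversely, let $A\cap(-I)=\varnothing$. Since $I+C\subset I$, the finitely closed set $A+C$ also misses $-I$, and it contains $A+\mathbf R_+q$. Take $S$ from Theorem 1. By (1), we have $I\subset\mathrm{icr}S$ and $A\cap(-\mathrm{icr}S)=\varnothing$. In particular, $0\notin\mathrm{icr}S$. Finally, $q\in\mathrm{fcl}I\subset S$. □

**Corollary 2** The equivalence in Theorem 5 holds in each of the following cases:

(i) $I=K\setminus\{0\}$, where $K$ is a vector closed pointed convex cone, $0\neq q\in K$, and $f(D)+K$ is finitely closed;

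(ii) $I=\mathrm{qri}S_0$, where $S_0$ satisfies Assumption B via quasi relative interior with direction $q\in S_0$, and $f(D)+\mathbf R_+q$ is finitely closed.

**Proof** Use Remark 1, with $C=K$ in (i) and $C=\mathbf R_+q$ in (ii). In (ii) we have $(1+t)q\in I$ for all $t>0$, so $q\in\mathrm{fcl}I$. □

The set $S$ in Theorem 5 depends on the problem and on $\bar x$. For the cone of Theorem 4(i), one monotone functional serves all problems.

**Theorem 6** Let $K$, $e$ and $S_n$ be as in Theorem 4(i), and put

$$\psi(y)=\sum_{n=1}^{\infty}2^{-n}\min\big\{1,\max\{0,\varphi_{e,S_n}(y)\}\big\}.$$

Then $\psi$ is monotone and finitely continuous. For every problem (VOP), a point $\bar x\in D$ is an efficient solution if and only if

$$\psi(f(x)-f(\bar x))>\psi(0)\quad\text{for all }x\in D\text{ with }f(x)\neq f(\bar x).$$

No functional that is lower semicontinuous in some vector topology gives this characterization for every problem.

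**Proof** The series converges uniformly, and its terms are monotone and finitely continuous. Moreover, $\psi\geqslant0$, and $\psi(y)=0$ if and only if $-y\in\bigcap_nS_n=K$. This gives the characterization.

Suppose that $\psi'$ also gives it. Consider the problems with $f(D)=\{0,y\}$ and $f(\bar x)=0$. They show that $\{y\mid\psi'(y)\leqslant\psi'(0)\}=-K$. By Theorem 4(i), this set is not closed in any vector topology, so $\psi'$ is not lower semicontinuous in any of them. □
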